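# The limits of the merit function approach to circular cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal L_\theta$ be the circular cone in $\mathbb R^n$. Zhou, Chang and Chen showed that every stationary point of the Fischer–Burmeister (FB) merit function solves a complementarity problem over $\mathcal L_\theta$, provided that the $H$-differentials of the two data maps form monotone pairs. We study how far this hypothesis can be weakened. For the FB function and $n\ge3$, no weaker condition on the pairs works if it is invariant under the automorphisms of the cone. In particular, global unique solvability (GUS) is not enough. We construct another merit function, with Lipschitz gradient, for which the exact condition is a nonsingularity property called scaling regularity. All monotone pairs and all GUS pairs have this property. We also prove a matching lower bound: among $R_0$ pairs, and hence outside a null set, no continuously differentiable merit function admits any further pair. The construction and the lower bound hold for every symmetric cone.

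**Keywords** Circular cone · Merit function · Stationary point · $H$-differentiable · Symmetric cone

**Mathematics Subject Classification** 90C33 · 49J52 · 65K05 · 17C55

## 1 Introduction

A complementarity problem is often solved by minimizing a nonnegative function which vanishes exactly at its solutions. Descent methods generally deliver only stationary points, so one needs a condition under which these points are solutions. For the nonnegative orthant, such conditions go well beyond monotonicity. This paper concerns the same question for nonpolyhedral cones, and in particular for the circular cone
$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\},\qquad \theta\in(0,\tfrac\pi2).$$
The choice $\theta=45^\circ$ gives the second-order cone $\mathcal K^n$. Given $F,G:\mathbb R^n\to\mathbb R^n$, the circular cone complementarity problem (CCCP) asks for $\xi\in\mathbb R^n$ with
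$$F(\xi)\in\mathcal L_\theta,\qquad G(\xi)\in\mathcal L_\theta^*,\qquad \langle F(\xi),G(\xi)\rangle=0. \tag{1}$$
With $A:=\operatorname{diag}(\tan\theta,I)$, this is the complementarity problem over $\mathcal K^n$ for $AF$ and $A^{-1}G$. Zhou, Chang and Chen [18] therefore considered
$$f(\xi):=\psi_{\rm FB}\big(AF(\xi),A^{-1}G(\xi)\big),\qquad \psi_{\rm FB}(x,y):=\tfrac12\big\|(x^2+y^2)^{1/2}-x-y\big\|^2. \tag{2}$$
By [18, Theorem 5.2], stationary points of $f$ solve (1) if the $H$-differentials of $F$ and $G$ satisfy a column monotonicity condition.

For smooth data over second-order cones, that result is due to Chen and Tseng [1]. Pan, Chang and Chen [13] extended it to symmetric cones and also covered the Cartesian $P_0$-property (see [2]). On an irreducible cone, however, the latter property is just positive semidefiniteness. On the orthant, by contrast, $P_0$ Jacobians suffice [4,6], and there are corresponding results for $H$-differentials [15]. Other $P$-type properties on symmetric cones have been studied in connection with uniqueness of solutions [10,11,17] and continuation methods [3]. We know of no earlier result identifying the condition that a smooth merit function needs on a nonpolyhedral cone. The study of merit functions and $P_0$-properties over the second-order cone is also named as a goal in [18, Sect. 6].

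We prove three results about the pair of matrices $(M,N)$ that linearizes the two data maps.

1. For $n\ge3$, monotonicity is the weakest condition for the FB function that is invariant under automorphisms of the cone (Theorem 3.1). Such automorphisms do not change the solutions. As a consequence, (2) has a nonsolution stationary point for some linear problem with the GUS property.
2. If $(M,N)$ is an $R_0$ pair, then *every* continuously differentiable merit function requires $P(w)M+N$ to be nonsingular for all $w$ in the interior of the cone (Theorem 4.1). Here $P$ is the quadratic representation.
3. For one merit function, this nonsingularity condition is necessary and sufficient (Theorem 5.1). This yields an extension of the stationary point theorem of [18] to nonmonotone $H$-differentiable data (Theorem 5.2).

The last two results hold for all symmetric cones. For circular cones, the gain over monotonicity necessarily depends on the angle (Theorem 5.3).

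We use the following notation. The Euclidean norm is $\|\cdot\|$. For a cone $K$, $\operatorname{Aut}(K)$ is the group of invertible matrices $g$ with $gK=K$, and $g^{-T}:=(g^{-1})^T$. A *pair* $(M,N)$ consists of two real $n\times n$ matrices.

## 2 Preliminaries

We first recall some facts from [7]. Let $(\mathbb R^n,\circ)$ be a Euclidean Jordan algebra whose trace form is a positive multiple of the standard inner product. Let $e$ be its identity and $K$ its cone of squares. Put $L_xy:=x\circ y$ and $P(x):=2L_x^2-L_{x^2}$.

For $w\in\operatorname{int}K$, the matrix $P(w)$ is symmetric positive definite and belongs to $\operatorname{Aut}(K)$. Moreover, $P(w^{1/2})^2=P(w)$, and the derivative of inversion at $w$ is $-P(w^{-1})$. For $g\in\operatorname{Aut}(K)$, we have $g^T\in\operatorname{Aut}(K)$ and
$$P(gw)=gP(w)g^T,\qquad (gw)^{-1}=g^{-T}w^{-1}. \tag{3}$$
For $K=\mathcal K^n$, the product is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. With $J:=\operatorname{diag}(1,-I)$, we then have
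$$\det x=x^TJx,\qquad P(w)=2ww^T-(\det w)J .$$

Write $z_\pm:=\frac12(|z|\pm z)$. The complementarity set is
$$\Omega:=\{(x,y)\in K\times K\mid\langle x,y\rangle=0\}=\{(z_+,z_-)\mid z\in\mathbb R^n\}.$$
A pair $(M,N)$ and vectors $p,q\in\mathbb R^n$ define the affine problem
$$\text{find }\xi\text{ such that }(M\xi+p,\,N\xi+q)\in\Omega. \tag{4}$$

**Definition 2.1** A *merit function* is a continuously differentiable function $\psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ with zero set $\Omega$. It is *reliable* for $(M,N)$ if
$$M^T\nabla_x\psi(x,y)+N^T\nabla_y\psi(x,y)\neq0\qquad\text{for all }(x,y)\notin\Omega .$$
Equivalently, for all $p,q$, every stationary point of $\xi\mapsto\psi(M\xi+p,N\xi+q)$ solves (4).

**Definition 2.2** ([9]) A nonempty set of matrices $T_F(\xi)$ is an *$H$-differential* of $F$ at $\xi$ if each sequence $\xi^k\to\xi$ has a subsequence along which
$$F(\xi^k)-F(\xi)-M(\xi^k-\xi)=o(\|\xi^k-\xi\|)$$
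for some $M\in T_F(\xi)$. If such a set exists, $F$ is *$H$-differentiable* at $\xi$.

*Remark 2.1* Suppose that $F$ and $G$ are $H$-differentiable at $\xi$. Passing to a subsequence twice shows, as in [18, Lemma 5.1], that $\psi(F,G)$ has the $H$-differential
$$\big\{\nabla_x\psi^TM+\nabla_y\psi^TN\ \big|\ M\in T_F(\xi),\ N\in T_G(\xi)\big\}, \tag{5}$$
where the gradients are taken at $(F(\xi),G(\xi))$. The gradient of $\psi$ vanishes on $\Omega$. Hence, if $\psi$ is reliable for every pair in $T_F(\xi)\times T_G(\xi)$, the set (5) contains $0$ exactly when $(F(\xi),G(\xi))\in\Omega$. Affine data show that no weaker condition on the pairs gives this conclusion.

**Definition 2.3** A pair $(M,N)$ is

(a) *monotone* if $M^Ta+N^Tb=0$ implies $\langle a,b\rangle\le0$;

(b) an *$R_0$ pair* if $(M\xi,N\xi)\in\Omega$ implies $\xi=0$;

(c) a *GUS pair* if (4) has exactly one solution for all $p,q$;

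(d) *scaling regular* if $P(w)M+N$ is nonsingular for all $w\in\operatorname{int}K$.

Condition (a) is hypothesis (i) of [18, Theorem 5.2], and hypothesis (ii) there is a special case of it. On the orthant with $M=I$, condition (d) says that $N$ is a $P_0$-matrix. The matrices $P(w)$ are the scalings of Nesterov and Todd [12]. Close relatives of (d) are the automorphism invariant $P$-properties of Gowda and Sznajder [10] and the uniform nonsingularity of Chua and Yi [3]. The latter involves all nonnegative weights on the blocks of a Peirce decomposition, whereas $P(w)$ has weights of the product form $w_iw_j$.

For $g\in\operatorname{Aut}(K)$, the map $(x,y)\mapsto(gx,g^{-T}y)$ preserves $\Omega$. All four properties are invariant under
$$(M,N)\mapsto(gM,\,g^{-T}N). \tag{6}$$
For (d), this follows from (3). For problem (1), the relevant pair is $(AM,A^{-1}N)$, and (6) corresponds to the automorphism $A^{-1}gA$ of $\mathcal L_\theta$.

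**Proposition 2.1** *Monotone pairs and GUS pairs are scaling regular.*

*Proof* Suppose that $P(w)M+N$ is singular. Then $M^TP(w)b+N^Tb=0$ for some $b\ne0$. Since $\langle P(w)b,b\rangle>0$, the pair is not monotone.

For the GUS property, we use a standard argument (compare [10,11]). Applying (6) with $g=P(w^{1/2})$, we may assume $w=e$. Choose $\xi\ne0$ with $z:=M\xi=-N\xi$. Then both $0$ and $\xi$ solve (4) for $(p,q)=(z_-,z_+)$. □

## 3 The Fischer–Burmeister merit function

In this section $K=\mathcal K^n$. It is known that $\psi_{\rm FB}$ is a merit function and that
$$\langle\nabla_x\psi_{\rm FB}(x,y),\nabla_y\psi_{\rm FB}(x,y)\rangle>0\qquad\text{for }(x,y)\notin\Omega; \tag{7}$$
see [1] and [13, Proposition 3.3]. We show that, for $n\ge3$ and up to automorphisms and scalar multiples, (7) is the only restriction on these gradients.

Call $(a,b)\in\mathbb R^n\times\mathbb R^n$ *positive* if $\langle a,b\rangle>0$. We say that $(a,b)$ is *equivalent* to $\lambda(ga,g^{-T}b)$ for every $\lambda\neq0$ and $g\in\operatorname{Aut}(\mathcal K^n)$. In particular, $a$ and $b$ may be multiplied by independent positive numbers.

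The *type* of a positive $(a,b)$ records the signs of $\det a$ and $\det b$ (each $+$, $0$ or $-$), the number
$$\rho(a,b):=\frac{\det a\,\det b}{\langle a,b\rangle^2},$$
and whether $a$ and $Jb$ are linearly dependent. Dependence forces $\rho=1$.

**Lemma 3.1** *Let $n\geq 2$.*

*(a) Positive elements of the same type are equivalent.*

*(b) Let $(a,b)$ be positive. Suppose that $a$ and $Jb$ are dependent, or that $\det a$ and $\det b$ have the same sign and $\rho(a,b)<1$. Then $(a,b)$ is equivalent to some $(d,d)$, and $a=P(w)b$ for some $w\in\operatorname{int}\mathcal K^n$.*

*Proof* (a) With respect to the form $u^TJv$, the Gram matrix of $a$ and $Jb$ has diagonal entries $\det a$, $\det b$ and off-diagonal entry $\langle a,b\rangle$. If $(a',b')$ has the same type, positive rescalings make the two Gram matrices equal. Then $a\mapsto a'$, $Jb\mapsto Jb'$ defines a bijective isometry between the spans. In the dependent case it is well defined because $Jb=(\langle a,b\rangle/\det a)\,a$.

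By Witt's theorem, a bijective isometry between subspaces of a nondegenerate quadratic space extends to the whole space. Let $\Lambda$ be such an extension. Then $\Lambda^{-T}=J\Lambda J$, so $(a',b')=(\Lambda a,\Lambda^{-T}b)$. One of $\pm\Lambda$ preserves $\mathcal K^n$, which proves (a).

(b) For $d=(1,\tau,0,\dots,0)$ with $\tau>0$, we have
$$\det d=1-\tau^2,\qquad \rho(d,d)=\Big(\frac{1-\tau^2}{1+\tau^2}\Big)^2.$$
This gives every type with equal signs and $\rho<1$. The first two coordinate vectors give the two dependent types. By (a), $(a,b)=\lambda(gd,g^{-T}d)$ for suitable $d,\lambda,g$. Hence $a=gg^Tb=P(ge)b$ by (3). □

**Proposition 3.1** *Let $n\ge3$. Every positive $(a,b)$ is equivalent to $\nabla\psi_{\rm FB}(x,y)$ for some $(x,y)\notin\Omega$.*

*Proof* A nonzero gradient can occur only outside $\Omega$, so it suffices to realize every type. If $z:=(x^2+y^2)^{1/2}\in\operatorname{int}\mathcal K^n$ and $\phi:=z-x-y$, differentiating $z^2=x^2+y^2$ gives
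$$\nabla_x\psi_{\rm FB}=(x-z)\circ L_z^{-1}\phi,\qquad \nabla_y\psi_{\rm FB}=(y-z)\circ L_z^{-1}\phi. \tag{8}$$
Fix $x\in\operatorname{int}\mathcal K^n$. Then $(x^2+s^2y^2)^{1/2}=x+\frac{s^2}2L_x^{-1}(y^2)+O(s^4)$. Thus, as $s\downarrow0$,
$$\Big(\frac2{s^3}\nabla_x\psi_{\rm FB}(x,sy),\ \frac1s\nabla_y\psi_{\rm FB}(x,sy)\Big)\to(\hat a,y),\qquad \hat a:=L_x^{-1}(y^2)\circ L_x^{-1}y, \tag{9}$$
uniformly for bounded $y$. The left side of (9) is equivalent to $\nabla\psi_{\rm FB}(x,sy)$.

The first three coordinates form a subalgebra. We identify it with the symmetric $2\times2$ matrices through
$$(\alpha,\beta,\gamma)\mapsto\begin{bmatrix}\alpha+\beta&\gamma\\ \gamma&\alpha-\beta\end{bmatrix}.$$
Then $x\circ y=\frac12(xy+yx)$ and $\langle x,y\rangle=\frac12\operatorname{tr}(xy)$. Also, $\det$ is the usual determinant and $J$ takes the adjugate. For diagonal $x$, we have $(L_x^{-1}h)_{ij}=2h_{ij}/(x_{ii}+x_{jj})$.

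Since $\psi_{\rm FB}$ is symmetric in $x$ and $y$, the roles of $a$ and $b$ may be exchanged. Three cases therefore cover all types.

**Case 1** The vectors $a$ and $Jb$ are dependent, or both determinants are positive, or both are zero. If both are positive and the vectors are independent, the reverse Cauchy–Schwarz inequality gives $\rho<1$. So Lemma 3.1(b) applies throughout this case, and it suffices to realize each $(d,d)$. By (8) and continuity,
$$\nabla_x\psi_{\rm FB}(x,x)=\nabla_y\psi_{\rm FB}(x,x)=3x-2\sqrt2\,|x|.$$
The function $\lambda\mapsto3\lambda-2\sqrt2|\lambda|$ is a bijection of $\mathbb R$. Applying its inverse to the spectral values of $d$ gives the required $x$.

**Case 2** The vectors $a$ and $Jb$ are independent and $\det b<0$. Take
$$x=\begin{bmatrix}1&0\\0&\delta^4\end{bmatrix},\qquad y=\begin{bmatrix}1&\delta\\ \delta&\tau\delta^4\end{bmatrix}.$$
As $\delta\downarrow0$, uniformly for bounded $\tau$,
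$$L_x^{-1}y=\begin{bmatrix}1&2\delta\\2\delta&\tau\end{bmatrix}+O(\delta^4),\qquad L_x^{-1}(y^2)=\begin{bmatrix}1+\delta^2&2\delta\\2\delta&\delta^{-2}\end{bmatrix}+O(\delta^4).$$
Hence $\hat a_{11}=1+O(\delta^2)$, $\hat a_{12}=\delta^{-1}+O(\delta)$ and $\hat a_{22}=\tau\delta^{-2}+O(\delta^2)$. It follows that
$$\det\hat a=(\tau-1)\delta^{-2}+O(1),\qquad \det y=-\delta^2+\tau\delta^4,\qquad \langle\hat a,y\rangle=\tfrac32+O(\delta^2),$$
and so
$$\rho(\hat a,y)=\tfrac49(1-\tau)+O(\delta^2).$$
Moreover, $\hat a$ and $Jy$ are independent for small $\delta$, because
$$\hat a_{11}(Jy)_{12}-\hat a_{12}(Jy)_{11}=-\delta+O(\delta^3).$$

Choose a compact interval at whose endpoints $\frac49(1-\tau)$ lies strictly on opposite sides of $\rho(a,b)$. Fix a small $\delta$, and then a small $s$. On the whole interval, the left side of (9) is positive, is of independent type, and has a second component with negative determinant. Its value of $\rho$ is continuous in $\tau$ and lies on opposite sides of $\rho(a,b)$ at the endpoints. It therefore equals $\rho(a,b)$ for some $\tau$. The sign of the first determinant is then also the required one.

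**Case 3** $\det a>0=\det b$. Take
$$x=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad y=\begin{bmatrix}1&1\\1&\tau\end{bmatrix}.$$
At $\tau=1$, we have $y^2=2y$ and $\det(L_x^{-1}y)=\frac1{12}$. Thus $\hat a=2(L_x^{-1}y)^2$ is positive definite. On a small compact interval around $1$, we therefore have $\det\hat a>0$ and $\langle\hat a,y\rangle>0$, while $\det y=\tau-1$ changes sign. The left side of (9) has the same properties for small $s$. The intermediate value theorem gives the required type. □

**Theorem 3.1** *Let $n\ge3$. The function $\psi_{\rm FB}$ is reliable for $(gM,g^{-T}N)$ for every $g\in\operatorname{Aut}(\mathcal K^n)$ if and only if $(M,N)$ is monotone.*

*Proof* "⇐" This known direction follows from (7) and the invariance of monotonicity.

"⇒" Suppose that $M^Ta+N^Tb=0$ with $\langle a,b\rangle>0$. By Proposition 3.1, there are $(x,y)\notin\Omega$, $\lambda\ne0$ and $g\in\operatorname{Aut}(\mathcal K^n)$ with $\nabla\psi_{\rm FB}(x,y)=\lambda(g^{-T}a,gb)$. Then
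$$(gM)^T\nabla_x\psi_{\rm FB}+(g^{-T}N)^T\nabla_y\psi_{\rm FB}=\lambda(M^Ta+N^Tb)=0,$$
contrary to reliability. □

To see that this is a real restriction, we need a nonmonotone GUS pair. The GUS matrices for $\mathcal K^n$ were characterized by Yang and Yuan [17]. We verify a simple family directly.

*Example 3.1* Let $B=\operatorname{diag}(1,R)$, where $R$ is orthogonal and does not have the eigenvalue $-1$. We claim that $(I,B)$ is a GUS pair. Consider the closed cone
$$Z:=\{(a,b)\mid\langle a,b\rangle\ge0,\ \langle a,b\rangle^2\ge\det a\,\det b\}.$$
If $a=P(w)b$ with $w\in\operatorname{int}\mathcal K^n$, then $\det a=(\det w)^2\det b$, and
$$\langle a,b\rangle^2-\det a\,\det b=4\langle w,b\rangle^2\big(\langle w,b\rangle^2-\det w\,\det b\big)\ge0 .$$
Hence $(a,b)\in Z$.

Next, let $X,X'\in\operatorname{int}\mathcal K^n$, $g=P(X'^{-1/2})$ and $v=gX$. By (3),
$$X'^{-1}-X^{-1}=g(e-v^{-1})=gP(v^{-1/2})(v-e)=P(gv^{-1/2})(X-X').$$
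Each $(z_+,z_-)\in\Omega$ is the limit of $(X,t^2X^{-1})$ as $t\downarrow0$, where $X=\frac12(z+(z^2+4t^2e)^{1/2})$. Consequently,
$$(y'-y,\ x-x')\in Z\qquad\text{for all }(x,y),(x',y')\in\Omega .$$

Suppose in addition that $y-Bx=y'-Bx'$, and put $b=x-x'$. Then $(-Bb,b)\in Z$. Since $\det(Bb)=\det b$, we obtain
$$-b_1^2-b_2^TRb_2\ge|\det b|\ge\|b_2\|^2-b_1^2 .$$
Thus $\|(I+R)b_2\|^2=2\|b_2\|^2+2b_2^TRb_2\le0$. This gives $b_2=0$, and then $b_1=0$.

So the continuous, positively homogeneous map $z\mapsto z_--Bz_+$ is injective. By invariance of domain its image contains a neighborhood of $0$, and hence it is onto. This proves the claim. If $R$ rotates one plane through $120^\circ$ and fixes its orthogonal complement, the pair is not monotone.

**Corollary 3.1** *For every $n\ge3$ and $\theta\in(0,\frac\pi2)$, there is a matrix $C$ with the following properties. Problem (1) with $F(\xi)=\xi$ and $G(\xi)=C\xi+q$ has exactly one solution for every $q$. For some $q$, the function (2) has a stationary point which is not a solution.*

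*Proof* Take a nonmonotone $B$ from Example 3.1. By Theorem 3.1, $\psi_{\rm FB}$ is not reliable for some GUS pair $(g,g^{-T}B)$. An affine change of the variable $\xi$ removes $p$ from (4) and turns this pair into $(A,A^{-1}C)$, where $C=Ag^{-T}Bg^{-1}A$. □

## 4 A lower bound for all merit functions

Now let $K$ be any symmetric cone. Facchinei [5] used a merit function without spurious stationary points to prove connectedness of solution sets on the orthant. We use such a function to obtain connectivity in every dimension, and then show that a symmetry of $\Omega$ rules this out. The merit function below may depend on $(M,N)$ and need not satisfy any growth condition.

**Theorem 4.1** *Let $(M,N)$ be an $R_0$ pair. If some merit function is reliable for $(M,N)$, then $(M,N)$ is scaling regular.*

*Proof* Suppose that $\psi$ is reliable and that $P(w)M+N$ is singular. Put $g=P(w^{1/2})$. Replacing the pair by $(gM,g^{-1}N)$ and $\psi$ by $\psi(g^{-1}x,gy)$, we may assume $w=e$. Choose $b\ne0$ with $(M+N)^Tb=0$, and define
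$$E:=\{(M\xi,N\xi)\mid\xi\in\mathbb R^n\},\qquad \ell(x,y):=\langle b,x+y\rangle,\qquad U:=\{u\in\Omega\mid\ell(u)<0\}.$$
Then $\ell$ vanishes on $E$. The $R_0$ property gives $\dim E=n$ and $E\cap\Omega=\{0\}$. Let $Q$ be the orthogonal projection onto $E$. Reliability says that $Q\nabla\psi(u)\ne0$ for $u\notin\Omega$.

**Step 1** We show that, for each $k\ge0$, every continuous map $h:S^{k-1}\to U$ extends to a continuous map from the closed unit ball $D^k$ into $U$. For $k=0$, this means that $U$ is nonempty.

Since the half-space $\{\ell<0\}$ is convex and nonempty, $h$ has a continuous extension $\tilde h:D^k\to\{\ell<0\}$. We will push this extension into $\Omega$.

The function $\psi$ is positive on the unit sphere of $E$. Hence there are $m,\delta>0$ such that
$$\psi(u)>m\qquad\text{whenever }\|Qu\|=1\text{ and }\|u-Qu\|\le\delta. \tag{10}$$
Because $U$ is a cone, we may multiply $h$ and $\tilde h$ by a small positive number. As $\psi(0)=0$, we may thus assume that, for some $\eta>0$, the image of $\tilde h$ lies in the compact set
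$$\mathcal C:=\{u\mid\|Qu\|\le1,\ \|u-Qu\|\le\delta,\ \psi(u)\le m,\ \ell(u)\le-\eta\}.$$
By (10), $\max_{u\in\mathcal C}\|Qu\|<1$.

The map $r(x,y):=((x-y)_+,(x-y)_-)$ is a continuous retraction onto $\Omega$. By compactness, there is $\varepsilon>0$ such that
$$r(u)\in U\qquad\text{for all }u\in\mathcal C\text{ with }\psi(u)\le\varepsilon. \tag{11}$$
By compactness and reliability, there is $\alpha>0$ with $\|Q\nabla\psi\|\ge\alpha$ on $\mathcal C\cap\{\psi\ge\varepsilon/2\}$. Choose a continuous function $\chi:[0,\infty)\to[0,1]$ which equals $0$ on $[0,\varepsilon/2]$ and $1$ on $[\varepsilon,\infty)$. For $\tau>0$, define
$$\Gamma(u):=u-\tau\chi(\psi(u))\,Q\nabla\psi(u).$$
This map is continuous, fixes every point of $\Omega$, and preserves $u-Qu$ and $\ell(u)$.

The gradient of $\psi$ is uniformly continuous on a compact neighborhood of $\mathcal C$. So, for sufficiently small $\tau$,
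$$\psi(\Gamma(u))\le\psi(u)-\tfrac12\tau\alpha^2\chi(\psi(u)),\qquad \|Q\Gamma(u)\|\le1\qquad(u\in\mathcal C).$$
It follows that $\Gamma(\mathcal C)\subseteq\mathcal C$, and that $\psi\circ\Gamma^j\le\varepsilon$ on $\mathcal C$ for every integer $j>2m/(\tau\alpha^2)$. By (11), $r\circ\Gamma^j\circ\tilde h$ is the required extension.

**Step 2** The involution $\sigma(x,y):=(y,x)$ maps $U$ onto itself. We construct continuous maps $h_k:S^k\to U$ satisfying
$$h_k(-v)=\sigma h_k(v). \tag{12}$$
The map $h_0$ exists because $U\neq\emptyset$. Given $h_{k-1}$ on the equator of $S^k$, extend it to the upper hemisphere by Step 1. Then define it on the lower hemisphere by (12). The two definitions agree on the equator.

Write $h_n(v)=(x(v),y(v))$. The map $v\mapsto x(v)-y(v)$ from $S^n$ to $\mathbb R^n$ is continuous and odd. By the Borsuk–Ulam theorem, it has a zero. But the only point of $\Omega$ with $x=y$ is the origin, which does not belong to $U$. This is a contradiction. □

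*Remark 4.1* Almost every pair is an $R_0$ pair. Indeed, $\Omega$ is semialgebraic of dimension $n$. The triples $(M,N,\xi)$ with $\|\xi\|=1$ and $(M\xi,N\xi)\in\Omega$ therefore form a semialgebraic set of dimension $(n-1)+(2n^2-2n)+n=2n^2-1$. Its projection to the space of pairs has measure zero.

## 5 An optimal merit function and the CCCP

We now attain the bound of Theorem 4.1, still for an arbitrary symmetric cone. We start from the Chen–Harker–Kanzow–Smale smoothing of the natural residual (see [3,8]):
$$\nu_t(x,y):=\tfrac12\Big(x+y-\big((x-y)^2+4t^2e\big)^{1/2}\Big),\qquad t\ge0 .$$
The function $\nu_0(x,y)=x-(x-y)_+$ is Lipschitz and has zero set $\Omega$. Smoothing Newton methods commonly tie $t$ to the current residual [14]. Here we impose such a relation as an exact equation.

The spectral decomposition of $x-y$ shows that
$$\|\nu_t(x,y)-\nu_{t'}(x,y)\|\le\|e\|\,|t-t'|. \tag{13}$$
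Put $\gamma:=1/(\sqrt2\|e\|)$. By (13), the map $t\mapsto\gamma\|\nu_t(x,y)\|$ is a contraction of $[0,\infty)$ with constant $1/\sqrt2$. Let $t(x,y)$ be its fixed point, and define
$$\phi_*(x,y):=\nu_{t(x,y)}(x,y),\qquad \psi_*(x,y):=\tfrac12\|\phi_*(x,y)\|^2=\frac{t(x,y)^2}{2\gamma^2}. \tag{14}$$
For $n=1$, the number $c=\phi_*(x,y)$ satisfies $(x-c)(y-c)=c^2/2$ and $c\le\min\{x,y\}$. Hence $c=x+y-\sqrt{x^2+y^2}$, and $\psi_*$ is another extension of the scalar FB merit function. The constants in part (a) below are those found by Tseng [16] in the scalar case.

**Lemma 5.1** *The following statements hold.*

*(a) $(2-\sqrt2)\|\nu_0\|\le\|\phi_*\|\le(2+\sqrt2)\|\nu_0\|$.*

*(b) At each $(x,y)\notin\Omega$, the vector $w:=(y-\phi_*)/t(x,y)$ lies in $\operatorname{int}K$, and there is $\beta>0$ such that*
$$\nabla_y\psi_*=\beta\,(I+P(w))^{-1}\phi_*\ne0,\qquad \nabla_x\psi_*=P(w)\nabla_y\psi_* . \tag{15}$$

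*(c) $\psi_*$ is a merit function, and its gradient is globally Lipschitz.*

*Proof* (a) By (13), $\|\phi_*-\nu_0\|\le\|e\|\,t(x,y)=\|\phi_*\|/\sqrt2$. The triangle inequality gives (a). In particular, $\psi_*$ has zero set $\Omega$.

(b) Fix $t>0$ and put $X=x-\nu_t$, $Y=y-\nu_t$. The spectral decomposition of $x-y$ gives $X,Y\in\operatorname{int}K$ and $Y=t^2X^{-1}$. Differentiate this identity with $t$ fixed. With $W:=t^2P(X^{-1})=P(Y/t)$, we obtain $dy-d\nu_t=-W(dx-d\nu_t)$, that is,
$$d\nu_t=(I+W)^{-1}(W\,dx+dy). \tag{16}$$

Let $\Phi(t,x,y):=t-\gamma\|\nu_t(x,y)\|$. For $(x,y)\notin\Omega$, this function is smooth near $(t(x,y),x,y)$, and $\partial_t\Phi\ge1-1/\sqrt2$ by (13). The implicit function theorem shows that $t(x,y)$ is smooth outside $\Omega$, with
$$\nabla t=\frac{\gamma}{\partial_t\Phi}\,\nabla_{(x,y)}\|\nu_t\|,$$
where $t$ is held fixed in the gradient on the right. Combining this with (14) and (16) gives (15), with $\beta=1/\partial_t\Phi$.

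(c) The matrices $(I+W)^{-1}$ and $W(I+W)^{-1}$ have norm at most $1$, and $\beta\le2+\sqrt2$. By (a) and (b), for $u\notin\Omega$,
$$\psi_*(u)=O(\operatorname{dist}(u,\Omega)^2),\qquad \|\nabla\psi_*(u)\|=O(\operatorname{dist}(u,\Omega)). \tag{17}$$
Here and below, the constants are uniform. Thus $\psi_*$ is continuously differentiable, with zero gradient on $\Omega$.

For $t>0$, let $s=(z^2+4t^2e)^{1/2}$. Its first derivatives in $(z,t)$ are bounded, by (13) and (16). Along a line with velocity $(\dot z,\dot t)$, we have
$$s\circ\ddot s=\dot z^2+4\dot t^2e-\dot s^2 .$$
Since $\|L_s^{-1}\|\le1/(2t)$, the second derivatives of $\nu$ are $O(1/t)$. At $t=t(x,y)$, we have $\|\nu_t\|=t/\gamma$, so the second derivatives of $\Phi$ are also $O(1/t)$ there. Implicit differentiation gives $\nabla t=O(1)$ and $\nabla^2t=O(1/t)$. Therefore
$$\nabla^2\psi_*=\gamma^{-2}\big(\nabla t\,\nabla t^T+t\,\nabla^2t\big)$$
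is bounded outside $\Omega$. This gives the Lipschitz estimate for any segment which misses $\Omega$. For a segment which meets $\Omega$, apply (17) to its two endpoints. □

**Theorem 5.1** *Let $K$ be a symmetric cone. For every pair $(M,N)$, the following are equivalent:*

*(a) $(M,N)$ is scaling regular;*

*(b) $\psi_*$ is reliable for $(M,N)$.*

*For an $R_0$ pair, they are also equivalent to:*

*(c) some merit function is reliable for $(M,N)$.*

*Proof* Outside $\Omega$, formula (15) gives
$$M^T\nabla_x\psi_*+N^T\nabla_y\psi_*=(P(w)M+N)^T\nabla_y\psi_* , \tag{18}$$
with $\nabla_y\psi_*\ne0$. Hence (a) implies (b).

Conversely, suppose that $(P(w)M+N)^Tb=0$ with $w\in\operatorname{int}K$ and $b\ne0$. Put
$$c=(I+P(w))b,\qquad t=\gamma\|c\|,\qquad x=c+tw^{-1},\qquad y=c+tw.$$
Then $(x-y)^2+4t^2e=t^2(w+w^{-1})^2$, so $\nu_t(x,y)=c$. Thus $t(x,y)=t$ and $\phi_*(x,y)=c\ne0$. By (15), $\nabla_y\psi_*(x,y)=\beta b$, so (18) vanishes at a point outside $\Omega$. Hence (b) implies (a).

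Finally, (b) implies (c) by Lemma 5.1(c). For $R_0$ pairs, (c) implies (a) by Theorem 4.1. □

By Proposition 2.1, $\psi_*$ is reliable for every monotone pair and every GUS pair. This includes the pairs of Corollary 3.1, for which the FB function fails. For the CCCP, we obtain the following statement.

**Theorem 5.2** *Let $F$ and $G$ be $H$-differentiable at $\xi$. Suppose that*
$$A\big(2ww^T-(\det w)J\big)AM+N$$
*is nonsingular for all $w\in\operatorname{int}\mathcal K^n$, $M\in T_F(\xi)$ and $N\in T_G(\xi)$. Let $f_*:=\psi_*(AF,A^{-1}G)$, and let $T_{f_*}(\xi)$ be the $H$-differential (5) formed from $AT_F(\xi)$ and $A^{-1}T_G(\xi)$. Then $\xi$ solves (1) if and only if $0\in T_{f_*}(\xi)$.*

*Proof* The hypothesis says that each pair $(AM,A^{-1}N)$ is scaling regular for $\mathcal K^n$. Apply Theorem 5.1 and Remark 2.1. □

Unlike monotonicity, the hypothesis of Theorem 5.2 involves $\theta$. The next result shows that the monotone pairs are exactly those which satisfy it at all angles.

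**Theorem 5.3** *Let $n\ge2$. The pair $(AM,A^{-1}N)$ is scaling regular for $\mathcal K^n$ at every $\theta\in(0,\frac\pi2)$ if and only if $(M,N)$ is monotone.*

*Proof* "⇐" Passing to $(AM,A^{-1}N)$ preserves monotonicity, so Proposition 2.1 applies.

"⇒" Suppose that $(M,N)$ is not monotone. The subspace
$$\mathcal N:=\{(a,b)\mid M^Ta+N^Tb=0\}$$
has dimension at least $n$, and its positive elements form a nonempty relatively open subset. Scaling regularity fails at $\theta$ if $A^{-1}a=P(w)Ab$ for some nonzero $(a,b)\in\mathcal N$ and some $w\in\operatorname{int}\mathcal K^n$.

**Case 1** Some positive $(a,b)\in\mathcal N$ has $b_1\ne0$ and $b_2\ne0$. Then $\det(Ab)=b_1^2\tan^2\theta-\|b_2\|^2$ changes sign at some $\theta_0$. If $\det(A^{-1}a)$ also vanishes at $\theta_0$, Lemma 3.1(b) applies to $(A^{-1}a,Ab)$ at that angle. Otherwise, move $\theta$ slightly so that the two determinants have the same sign. Then $\rho(A^{-1}a,Ab)$ is close to $0$, and Lemma 3.1(b) applies again. The same argument works if $a_1\ne0$ and $a_2\ne0$.

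**Case 2** Neither situation in Case 1 occurs. A nonempty open subset of $\mathcal N$ cannot be covered by two proper subspaces. Hence one of $b_1,b_2$ vanishes identically on $\mathcal N$, and so does one of $a_1,a_2$. Since positive elements exist, either $a_2=b_2=0$ on $\mathcal N$, or $a_1=b_1=0$ on $\mathcal N$.

In the first situation, $a$ and $Jb$ are dependent, and Lemma 3.1(b) applies. In the second, $\mathcal N$ is a subspace of $\mathbb R^{n-1}\times\mathbb R^{n-1}$ of dimension at least $n$. It therefore contains a nonzero $(d,d)$, and we take $w=e$. In both situations, scaling regularity fails at $\theta=45^\circ$. □

## 6 Final remarks

For $n\ge3$, the hypothesis of [18, Theorem 5.2] is optimal for the FB function among automorphism invariant conditions on pairs. Replacing $\psi_{\rm FB}$ by $\psi_*$ weakens it to scaling regularity, at the cost of solving one scalar equation in each evaluation. On $R_0$ pairs, no continuously differentiable merit function does better. Two questions are not settled here.

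1. Can the $R_0$ assumption be removed from Theorem 4.1? For the particular function $\psi_*$, Theorem 5.1 shows that it is unnecessary.
2. Theorem 3.1 concerns entire orbits under (6), and only circular cones. For which individual pairs is $\psi_{\rm FB}$ reliable, and does the orbit statement hold for irreducible symmetric cones of higher rank?
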